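\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{When Does File Size Aware User Association\\ Have a Whittle Index?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the millimeter wave user association model of Nalavade, Kasbekar and Borkar, each user brings a file of random size and each time slot consists of $L$ mini-slots, but the index of a base station ignores the size of the file being assigned. We ask whether a Whittle index still exists when this size is observed and the tax for refusing a user may depend on it. We prove that the problem is Whittle indexable for all parameter values, with no restriction on the load, if and only if $L=1$ and the tax is proportional to the file size. In that case, the index is an explicit convex function of the backlog plus an effective file size. For every $L\ge2$, raising a per-packet or a per-user tax can make a base station refuse a file that it previously accepted. This can happen even at a base station that is able to carry the whole load, for all $L\ge2$ with the per-packet tax and for all $L\ge5$ with the per-user tax. Finally, for $L=1$, we prove that the new index policy is asymptotically optimal when one base station becomes cheap and critically loaded and each of the others can carry the whole load. In this regime, with file sizes uniform on $\{1,\ldots,M\}$, there are networks in which every size-blind policy is worse by a factor of nearly $(M+2)/3$.
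\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{user} who enters a dense millimeter wave (mmWave) network is usually within range of several mmWave base stations (mBSs), and the network has to pick one of them. Index policies are an attractive way of making this choice. Each mBS computes a number from its own state, and the user joins the mBS with the smallest number. Whittle's method \cite{whittle} produces such a number by taxing an mBS whenever it refuses a user. It requires \emph{indexability}: as the tax rises, the set of states in which refusal is optimal must shrink steadily to the empty set.

Nalavade, Kasbekar and Borkar \cite{nkb} applied this method to a model with two features absent from the earlier work \cite{sbk}. Users bring files with a random number of packets, and every slot is made up of $L$ mini-slots, in each of which a packet may be served. Their index depends on the backlog alone, so a file of one packet and a file of a hundred packets are sent to the same mBS. However, the size of a file is often known when it is requested. It is therefore natural to ask whether there is a Whittle index that uses it.

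In this paper, we answer this question. Once the size $j$ of the file is observed, the tax for refusing it can be taken to be $\lambda w_j$ for any positive weights $w_j$. The two obvious choices are the \emph{per-user} tax $w_j=1$, which corresponds to the tax in \cite{nkb}, and the \emph{per-packet} tax $w_j=j$. Our contributions are as follows.
\begin{itemize}
\item For $L=1$, the per-packet tax makes the problem indexable for every bounded file size distribution and at every load. The index of a file of size $j$ at an mBS with backlog $y$, holding cost $C$ and serving rate $r$ is $(C/r)F(y+e_j)$. The convex function $F$ and the \emph{effective sizes} $e_j$ come from one scalar recursion (Theorem \ref{th:index}).
\item For every $L\ge2$, both taxes fail for some parameter values: a higher tax on refusal can turn an acceptance into a refusal. The examples satisfy the stability assumption of \cite{nkb} for all $L\ge2$ with the per-packet tax, and for all $L\ge5$ with the per-user tax (Theorem \ref{th:fail}).
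\item No other weights help. Indexability holds for all parameter values and loads if and only if $L=1$ and $w_j$ is proportional to $j$ (Theorem \ref{th:class}).
\item For $L=1$, the new policy is asymptotically optimal when one mBS becomes cheap and critically loaded, and each of the others can carry the whole load. In this regime, its gain over all size-blind policies, including that of \cite{nkb}, can grow linearly with the maximum file size (Theorem \ref{th:opt}).
\end{itemize}

Section \ref{s:rel} reviews related work, and Section \ref{s:model} gives the model. Sections \ref{s:dpe} and \ref{s:struct} set up the dynamic programming equation and solve it in two cases. Indexability is studied in Section \ref{s:ind} and the computation of the index in Section \ref{s:comp}. Section \ref{s:compare} compares the index policy with other policies, and Section \ref{s:con} concludes.

\section{Related Work}\label{s:rel}
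A survey of restless bandits and index policies is provided in \cite{survey}.

First, we review Whittle indices for routing to parallel queues. Indices for birth--death queues are obtained in \cite{nino,argon}, and indexability for processor sharing is studied in \cite{bp}. The idea of weighting Whittle's multiplier by a general measure of work is due to Ni\~no-Mora \cite{nino}. Multipliers that depend on a signal shared by all the arms are considered in \cite{brown}. However, in the routing models of \cite{nino,argon,bp}, the size of the arriving job is not observed.

Next, we review size-aware control. Dispatching rules based on one step of policy improvement are derived in \cite{hpa}, and a size-aware rule that is heavy-traffic optimal for mean response time is given in \cite{card}. Hyyti\"a, Righter and Virtamo \cite{hrv} determine the value function and the optimal admission rule of an M/G/1 queue with known job sizes and given class-specific costs. Their problem is a continuous-time relative of our single-mBS problem with $L=1$ and fixed taxes. These papers do not address indexability, which concerns how the optimal rule changes with the tax.

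We use two further known ideas. The first is to solve a skip-free dynamic program by a recursion in which the average cost is a parameter \cite{ws}. The second is that a queue in heavy traffic should turn away only the class that is cheapest to reject per unit of work \cite{pkh}. Section \ref{s:compare} shows that our index achieves this without any tuning.

The closest works are \cite{sbk} and \cite{nkb}. In \cite{sbk}, slots are short enough for at most one departure, as in our case $L=1$, but users have no file sizes. In \cite{nkb}, users have file sizes, but the association decision does not use them. To the best of our knowledge, neither the size-aware index nor the conditions for its existence have been obtained before.

\section{System Model And Problem Formulation}\label{s:model}
The dynamics are those of \cite{nkb}. There are $K\ge2$ mBSs with infinite buffers, which are initially empty. Let $X_n^i$ be the number of packets at mBS $i$ at the start of slot $n$. During the slot, the mBS can serve $D_n^i\sim\mathrm{Bin}(L,r_i)$ packets, where $0<r_i<1$. At the end of the slot, a file of $A_{n+1}$ packets arrives. We have $P(A_{n+1}=j)=p_j$ for $0\le j\le M$, where $j=0$ means that no user arrives and $0<p_0<1$. All the variables $A_n$ and $D_n^i$ are independent. The backlogs evolve as:
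\begin{equation}
Y_n^i=(X_n^i-D_n^i)^+,\qquad X_{n+1}^i=Y_n^i+\mu_n^iA_{n+1},
\end{equation}
where $\mu_n^i\in\{0,1\}$ and $\sum_i\mu_n^i=1$. Given holding costs $C_i>0$, the objective is to minimize:
\begin{equation}\label{obj}
J=\limsup_{N\uparrow\infty}\frac1N\sum_{n=0}^{N-1}\sum_{i=1}^KC_iE[X_n^i].
\end{equation}
We let the decision be made when the user arrives. A \emph{size-aware} policy may use the entire history, including the current backlogs $Y_n^i$ and the size $A_{n+1}$. A \emph{size-blind} policy may use all of this except $A_{n+1}$. The policy of \cite{nkb}, which uses only the $X_n^i$, is size-blind.

Let $m=E[A]$. We call mBS $i$ \emph{stable} if $Lr_i>m$, i.e., if it can carry the whole load alone. In \cite{nkb}, every mBS is assumed to be stable. We assume this only where stated.

We now relax the constraint $\sum_i\mu^i_n=1$ to a time average, separately for each file size $j$, with Lagrange multiplier $\tau_j$. The problem decouples into one Markov Decision Process (MDP) for each mBS. Dropping the index $i$ and setting $\tau_0=0$, its cost in slot $n$ is:
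\[
CX_n+\tau_{A_{n+1}}(1-\mu_n).
\]
Thus $\tau_j$ is the tax for refusing a file of size $j$. An index requires a single scalar parameter $\lambda$, so we take:
\begin{equation}
\tau_j=\lambda w_j-b_j,\qquad j\ge1.
\end{equation}
We call the positive sequence $(w_j)_{j\ge1}$ the \emph{tax schedule} and the real numbers $b_j$ the \emph{offsets}. The basic case is $b=0$.

A state of the MDP at a decision epoch is a pair $(y,j)$ with $y\ge0$, $j\ge1$ and $p_j>0$. It is \emph{passive} if refusal attains the minimum in the dynamic programming equation of Section \ref{s:dpe}, and \emph{active} otherwise. The MDP is \emph{monotone} if a state that is active at $\lambda$ is active at every $\lambda'>\lambda$. Following \cite{whittle,nkb}, it is \emph{Whittle indexable} if, in addition, each state is passive for all sufficiently small $\lambda$ and active for all sufficiently large $\lambda$. The value of $\lambda$ at which the state switches is its \emph{Whittle index} $W(y,j)$. The index policy assigns the arriving user to an mBS that minimizes $W_i(Y_n^i,A_{n+1})$.

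\section{Dynamic Programming Equation}\label{s:dpe}
With $Y=(x-D)^+$, the Dynamic Programming Equation (DPE) of a single mBS is:
\begin{equation}\label{dpe}
V(x)=Cx-\rho+E\big[\min\{V(Y+A),\ \tau_A+V(Y)\}\big],\qquad V(0)=0.
\end{equation}
Let $\delta(x)=V(x)-V(x-1)$, and define:
\[
\Delta(y,j)=\tau_j+V(y)-V(y+j),\qquad G(y)=\sum_{j=1}^Mp_j\Delta(y,j)^+,\qquad \gamma=\sum_{j=1}^Mp_j\tau_j-\rho .
\]
A state $(y,j)$ is active if and only if $\Delta(y,j)>0$. Note that $\Delta(y,j)$ is defined even when $p_j=0$. Equation \eqref{dpe} can be rewritten as:
\begin{equation}\label{dpe2}
V(x)=Cx+\gamma+E[V(Y)-G(Y)].
\end{equation}
At $x=0$, this says that $\gamma=G(0)$. We call a solution \emph{regular} if $G(y)=0$ for all large $y$. It is convenient to allow $r=1$ in this section.

\begin{lemma}\label{l:dpe}
Let $0<r\le1$. Then \eqref{dpe} has exactly one regular solution. For this solution, $V$ is increasing and $\rho$ is the optimal average cost. Both $\rho$ and each $V(x)$ are continuous in $(C,r,p,\tau)$. If $V^\beta$ is the $\beta$-discounted value function, then $V^\beta(x)-V^\beta(0)\to V(x)$ as $\beta\uparrow1$.
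\end{lemma}
\begin{IEEEproof}
Let a queue started at $x$ copy the actions of an optimally controlled queue started at $x+1$, with the same arrivals and services. It pays the same taxes and is never longer. It is shorter by one packet in slots $0,\ldots,\lfloor x/L\rfloor$. Hence:
\begin{equation}\label{mimic}
V^\beta(x+1)-V^\beta(x)\ge C\sum_{n=0}^{\lfloor x/L\rfloor}\beta^n .
\end{equation}
So there is a level $N_0$ such that, for all $\beta$ close to $1$, admission is strictly suboptimal when $y>N_0$. This level can be chosen locally uniformly in the parameters.

If we forbid admission for $y>N_0$, we obtain a finite MDP on $\{0,\ldots,N\}$ for any $N\ge N_0+M$. Since $p_0>0$, state $0$ is reachable from every state under every policy. For such an MDP, the average cost DPE has a unique solution with $V(0)=0$, and it is the limit of $(V^\beta-V^\beta(0),(1-\beta)V^\beta(0))$ \cite{bertsekas}. This solution belongs to one of finitely many stationary policies, so it is locally bounded in the parameters. Its continuity then follows from uniqueness.

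Letting $\beta\uparrow1$ in \eqref{mimic}, we see that this solution is increasing and is a regular solution of \eqref{dpe}. Conversely, any regular solution solves the truncated DPE for large $N_0$, which gives uniqueness. Finally, the minimizing policy has average cost $\rho$. By the Abelian theorem, the average cost of any policy is at least $\lim_{\beta\uparrow1}(1-\beta)V^\beta(0)=\rho$.
\end{IEEEproof}

From now on, $V$ denotes the regular solution. The next lemma lets us construct counterexamples at boundary values of the parameters.

\begin{lemma}\label{l:pert}
Let $0<r\le1$ and $1\le j\le M$, where $p_j=0$ is allowed. Suppose that $\Delta(y,j)>0$ at some $\lambda$ and $\Delta(y,j)<0$ at some $\lambda'>\lambda$. Then the MDP is not monotone for all sufficiently close parameter values with $r<1$ and $p_j>0$. If $Lr\ge m$, these include stable ones.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{l:dpe}, both strict inequalities persist under small perturbations. For the last claim, first move a little probability to $p_0$ so that $Lr>m$, and then perturb $r$ and $p_j$.
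\end{IEEEproof}

\section{Structural Properties of Value Function}\label{s:struct}
\subsection{One Mini-Slot}
Let $L=1$ and $\tau_j=\lambda j-b_j$. We will show that changing $\lambda$ only translates $\Delta$ along the backlog axis. Let:
\[
z_0=\min_{j\ge1:\,p_j>0}\Big\{\frac{j+1}{2}+\frac{rb_j}{Cj}\Big\}.
\]
Define $\Gamma:\mathbb R\to[0,\infty)$ by $\Gamma(z)=0$ for $z\le z_0$, and for $z>z_0$ by the recursion:
\begin{align}
B_j(z)&=\frac1r\Big[j\Big(z-\frac{j+1}2\Big)+\sum_{k=1}^{j-1}\Gamma(z-k)+(1-r)\Gamma(z-j)\Big]-\frac{b_j}C,\label{B}\\
\Gamma(z)&=\max_{I\subseteq\{1,\ldots,M\}}\frac{\sum_{j\in I}p_jB_j(z)}{1-\sum_{j\in I}p_j}.\label{Gam}
\end{align}
The right hand side involves only $\Gamma(z-1),\ldots,\Gamma(z-M)$, and it does not involve $\lambda$. We use \eqref{B} to define $B_j$ on all of $\mathbb R$, and we set:
\[
H_j(z)=\Gamma(z)+B_j(z),\qquad F(z)=z+\Gamma(z).
\]

\begin{lemma}\label{l:gam}
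The function $\Gamma$ is convex and non-decreasing, and:
\begin{equation}\label{fix}
\Gamma(z)=\sum_{j=1}^Mp_jH_j(z)^+,\qquad\forall z\in\mathbb R.
\end{equation}
The functions $F$ and $H_j$ are increasing bijections of $\mathbb R$.
\end{lemma}
\begin{IEEEproof}
For $z\le z_0$, we have $p_jB_j(z)\le0$ for all $j$. So \eqref{Gam} holds on all of $\mathbb R$. Suppose that $\Gamma$ is convex and non-decreasing on $(-\infty,z_0+n]$. Then each $B_j$ has these properties on $(-\infty,z_0+n+1]$, and hence so does the maximum in \eqref{Gam}. The first claim follows by induction.

Equation \eqref{Gam} says that $\Gamma(z)\ge\sum_{j\in I}p_jH_j(z)$ for every $I$, with equality for some $I$. This is \eqref{fix}. Finally, $F$ and each $H_j$ are the sum of a linear function with positive slope and a continuous non-decreasing function.
\end{IEEEproof}

\begin{lemma}\label{l:sol}
Let $s$ be the solution of $F(s)=r\lambda/C$. Then:
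\begin{equation}\label{shift}
\Delta(y,j)=CH_j(s-y),\qquad \gamma=C\Gamma(s).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $L=1$, \eqref{dpe2} is equivalent to $\gamma=G(0)$ together with:
\begin{equation}\label{skip}
r\delta(x)=Cx+\gamma-rG(x-1)-(1-r)G(x),\qquad x\ge1.
\end{equation}
Let $\hat G(y)=C\Gamma(s-y)$ and $\gamma=\hat G(0)$. Define $V$ by $V(0)=0$ and \eqref{skip}, with $\hat G$ in place of $G$. Since $r\lambda-\gamma=Cs$, we have:
\[
\lambda-\delta(x)=\frac Cr(s-x)+\hat G(x-1)+\frac{1-r}r\hat G(x).
\]
Summing over $x=y+1,\ldots,y+j$ and subtracting $b_j$, we get:
\[
\Delta(y,j)=\frac{Cj}r\Big(s-y-\frac{j+1}2\Big)+\hat G(y)+\frac1r\sum_{k=1}^{j-1}\hat G(y+k)+\frac{1-r}r\hat G(y+j)-b_j=CH_j(s-y).
\]
By \eqref{fix}, the function $G$ associated with this $V$ equals $\hat G$. So $V$ solves the DPE, and it is regular. The result follows from the uniqueness in Lemma \ref{l:dpe}.
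\end{IEEEproof}

\subsection{Several Mini-Slots}
We next solve the DPE for general $L$ in a special case. Let $C=r=1$, and suppose that all files have the same size $a=kL$, where $k\in\{1,2\}$. Write $p=p_a$. Let $f(n)=1$ for $n\le0$, and let $f(n)$ solve:
\begin{equation}\label{frec}
f(n)=1+p\sum_{i=0}^{k-1}f(n-i),\qquad n\ge1.
\end{equation}
With $\theta=p/(1-p)$, this gives, for $n\ge1$:
\begin{equation}\label{fform}
f(n)=\frac1{1-p}\quad(k=1),\qquad f(n)=1+2(\theta+\cdots+\theta^n)\quad(k=2).
\end{equation}
For an integer $t\ge0$, define $V_t$ through $V_t(0)=0$ and its increments:
\[
\delta_t(x)=1\ \ (1\le x\le L),\qquad \delta_t(x+L)=\delta_t(x)+\phi_t(x)\ \ (x\ge1),\qquad \phi_t(x)=f\Big(\Big\lceil\frac{t+1-x}L\Big\rceil\Big).
\]

\begin{lemma}\label{l:det}
The function $V_t$ is the value function for the tax $\tau_a=V_t(t+a)-V_t(t)$, and this tax is strictly increasing in $t$. Moreover:
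\begin{equation}\label{dsum}
\Delta(y,a)=\sum_{x=y+1}^t\sum_{i=0}^{k-1}\phi_t(x+iL),\qquad 0\le y\le t.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $C=r=1$, \eqref{dpe2} is equivalent to $\gamma=G(0)$, $\delta(x)=1$ for $1\le x\le L$, and:
\[
\delta(x+L)-\delta(x)=1+G(x-1)-G(x),\qquad x\ge1 .
\]
For $V_t$ and the given tax, we have $\Delta(t,a)=0$ and:
\[
\Delta(x-1,a)-\Delta(x,a)=\delta_t(x+a)-\delta_t(x)=\sum_{i=0}^{k-1}\phi_t(x+iL)>0.
\]
This gives \eqref{dsum}. It also shows that $G(y)=p\Delta(y,a)$ for $y\le t$ and $G(y)=0$ for $y\ge t$. By \eqref{frec}, $1+G(x-1)-G(x)=\phi_t(x)$ for all $x\ge1$. So $V_t$ is the regular solution.

Since $f$ is non-decreasing, $\delta_{t+1}\ge\delta_t$. Hence $V_t(y+a)-V_t(y)$ is non-decreasing in $t$. It is strictly increasing in $y$ by the last display, so the tax is strictly increasing in $t$.
\end{IEEEproof}

\begin{remark}
With $r=1$ and a single file size, \eqref{dpe} coincides with the size-blind DPE of \cite{nkb}, with the tax $p\tau_a$. For $k=t=1$ and $L\ge2$, we have $\delta(L+1)=1+1/(1-p)>2=\delta(L+2)$. The proof of Lemma \ref{l:dpe} also applies to the size-blind MDP, so this inequality persists there for $r$ slightly below $1$. Thus the non-decreasing differences property stated in \cite[Lemma 3]{nkb} can fail. This does not disprove the indexability theorem of \cite{nkb}, and none of our proofs relies on that paper.
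\end{remark}

\section{Whittle Indexability}\label{s:ind}
We begin with the positive result. Let $e_j$ be the unique zero of $H_j$. We call it the \emph{effective size} of a file of $j$ packets.

\begin{theorem}\label{th:index}
Let $L=1$ and $w_j=j$. For all parameter values and all offsets, whether or not the mBS is stable, the size-aware problem is Whittle indexable, and:
\begin{equation}\label{index}
W(y,j)=\frac CrF(y+e_j).
\end{equation}
In particular, the index is increasing and convex in $y$, and a threshold policy is optimal for each file size.
\end{theorem}
\begin{IEEEproof}
By Lemmas \ref{l:gam} and \ref{l:sol}, $\Delta(y,j)>0$ if and only if $s>y+e_j$. This holds if and only if $\lambda>(C/r)F(y+e_j)$.
\end{IEEEproof}

When $L\ge2$, a draining queue skips levels, and one extra packet changes which levels it visits. A higher tax can make the skipped levels much more valuable. The next theorem shows that this effect can outweigh the tax itself.

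\begin{theorem}\label{th:fail}
Let $L\ge2$.
\begin{enumerate}
\item[(a)] With the per-packet tax and $b=0$, there is a stable mBS, with file sizes $1$ and $L$, whose MDP is not monotone.
\item[(b)] With the per-user tax and $b=0$, there is an mBS, with file sizes $2L$ and $2L+1$, whose MDP is not monotone. If $L\ge5$, it can be chosen stable.
\item[(c)] With the per-packet tax and any prescribed $r\in(0,1)$, there are offsets and a file size distribution for which the MDP is not monotone. Here, the mBS need not be stable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In each case, we verify the hypothesis of Lemma \ref{l:pert}.

\textbf{Part (a):} Apply Lemma \ref{l:det} with $k=1$ and $p=1-1/(3L)$, so that $m<L$. Then $\phi_t(x)=3L$ for $x\le t$, and $\phi_t(x)=1$ otherwise. The tax is:
\[
L\lambda=V_t(t+L)-V_t(t)=L+\sum_{x=1}^t\phi_t(x)=L+3Lt .
\]
So $t=1$ and $t=2$ correspond to $\lambda=4$ and $\lambda=7$. Consider a one-packet file at backlog $2L+1$. We have:
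\[
\Delta(2L+1,1)=\lambda-\delta_t(2L+2)=\lambda-1-\phi_t(2)-\phi_t(L+2).
\]
This equals $1$ at $\lambda=4$, and $5-3L<0$ at $\lambda=7$.

\textbf{Part (b):} Apply Lemma \ref{l:det} with $k=2$. Fix integers $1\le d\le T$, and let $y=(T-d)L$. Since all sizes have the same tax:
\[
\Delta(y,2L+1)=\Delta(y,2L)-\delta_t(y+2L+1).
\]
Let $\Delta_1$ and $\Delta_2$ be its values for $t=TL$ and $t=TL+1$, respectively. The second corresponds to the larger tax. For $t=TL$, \eqref{dsum} and the definition of $\delta_t$ give:
\begin{equation}\label{D1}
\Delta_1=L\sum_{n=1}^d\big(f(n)+f(n-1)\big)-1-\sum_{n=d-1}^Tf(n).
\end{equation}
When $t$ increases to $TL+1$, $\phi_t(1+iL)$ changes from $f(T-i)$ to $f(T-i+1)$, and the other values of $\phi_t$ do not change. The outer sum in \eqref{dsum} also gains the term $f(1)+f(0)$. By telescoping, $\Delta(y,2L)$ increases by $f(d+1)+f(d)$, and $\delta_t(y+2L+1)$ increases by $f(T+1)-f(d-1)$. Hence:
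\begin{equation}\label{D2}
\Delta_1-\Delta_2=f(T+1)-f(d+1)-f(d)-f(d-1).
\end{equation}
We need to arrange that $0<\Delta_1<\Delta_1-\Delta_2$.

For any $L\ge2$, take $T=3$ and $d=2$. By \eqref{fform}:
\[
\Delta_1=-2\theta^3+(2L-4)\theta^2+(6L-6)\theta+4L-4,\qquad \Delta_1-\Delta_2=2\big(\theta^4-(1+\theta)^2\big).
\]
By Descartes' rule of signs, $\Delta_1$ has a single positive root $\theta^*$, and it is positive on $(0,\theta^*)$ and negative beyond. At $\theta=2$, it equals $24L-48\ge0$, so $\theta^*\ge2$. Thus $\Delta_1-\Delta_2>0$ at $\theta^*$, and any $\theta$ slightly below $\theta^*$ works.

For $L\ge5$, take $p=1/2$, so that $m=Lr$ and $f(n)=2n+1$ for $n\ge0$. Then \eqref{D1} and \eqref{D2} become:
\[
\Delta_1=Q_d-(T+1)^2,\qquad\Delta_1-\Delta_2=2T-6d,\qquad\text{where } Q_d=(2L+1)d^2+(2L-2)d.
\]
Let $\sigma=\sqrt{2L+1}>3$ and $\psi=(\sigma-3)/(2\sigma)\in(0,1)$. As $d\to\infty$:
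\[
\sqrt{Q_d}=\sigma d+\frac{\sigma-1}2+\psi+o(1).
\]
The fractional part of $\sqrt{Q_d}$ tends to $\psi$ along some sequence $d\to\infty$. If $\sigma$ is an integer, this is because $\sigma$ is odd. Otherwise, $\sigma$ is irrational and its multiples are dense modulo $1$. Along this sequence, take $T+1=\lfloor\sqrt{Q_d}\rfloor$. Then $\Delta_1/d\to2\sigma\psi=\sigma-3$ and $(\Delta_1-\Delta_2)/d\to2(\sigma-3)$. So all large $d$ in the sequence work. (For $L=10$, the values $d=1$ and $T=5$ already give $\Delta_1=3$ and $\Delta_2=-1$.)

\textbf{Part (c):} Let $u_n=\sum_{l\ge0}P(D_1+\cdots+D_l=n)$. We first show that $u_n>1/(Lr)$ for some $n\ge1$. We have:
\[
\sum_{n\ge0}\Big(\frac1{Lr}-u_n\Big)z^n=\frac1{Lr(1-z)}-\frac1{1-(1-r+rz)^L}.
\]
The pole at $z=1$ cancels. The remaining poles are $1+(\omega-1)/r$, where $\omega^L=1$ and $\omega\ne1$. There is at least one of them, and none is a positive real number. By Pringsheim's theorem \cite[Theorem IV.6]{fs}, a power series with non-negative coefficients and finite radius of convergence $R$ is singular at $z=R$. So some coefficient with $n\ge1$ is negative. Fix this $n$.

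Let $h(x)=u_0+\cdots+u_{x-1}$ be the mean number of slots needed to serve $x$ packets, and let $S(x)=h(1)+\cdots+h(x)$, with $h(0)=S(0)=0$. The function $h$ is strictly increasing. For $x\ge1$, we have $h(x)=1+E[h(Y)]$ and $S(x)=x+E[S(Y)]$. By the elementary renewal theorem, $h(a)/a\to1/(Lr)$. So we can fix $a\ge2$ with $(h(a)+1)/a<u_n$.

Take $C=1$, $p_0=p_a=1/2$ and $b_a=0$. For small $\gamma\ge0$, let:
\[
\lambda=\frac{S(a)+\gamma(h(a)+1)}a,\qquad V(x)=S(x)+\gamma(h(x)-1)\quad(x\ge1).
\]
Then $\Delta(0,a)=2\gamma$, so $G(0)=\gamma$. For $y\ge1$, we have $\Delta(y,a)\le\gamma(h(a)+1)-h(a+1)+h(1)<0$, so $G(y)=0$. Thus $V(y)-G(y)=S(y)+\gamma(h(y)-1)$ for all $y\ge0$, and \eqref{dpe2} holds. Now:
\[
\Delta(n,1)=\lambda-b_1-h(n+1)-\gamma u_n .
\]
As $\gamma$ increases, $\lambda$ increases and $\Delta(n,1)$ strictly decreases. We choose $b_1$ so that it changes sign.
\end{IEEEproof}

It remains to rule out tax schedules that are not linear.

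\begin{lemma}\label{l:nonlin}
Let $L\ge1$, and suppose that $w_j/j<w_a/a$ for some sizes $j$ and $a$.
\begin{enumerate}
\item[(a)] With $b=0$, there is an mBS whose MDP is not Whittle indexable.
\item[(b)] There are offsets and a stable mBS for which the MDP is not monotone.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $C=1$ and $r=1/(4L)$.

\textbf{Part (a):} Let $p_a=1/2$, $p_0=p_j=1/4$ and $\lambda>0$. Let $\mathcal E_x$ be the event that:
\[
x+a\sum_{l=1}^n\ind\{A_l=a\}-\sum_{l=0}^nD_l\ge0,\qquad\forall n\ge0.
\]
This random walk has positive drift, so $P(\mathcal E_x)\to1$ as $x\to\infty$. Fix $x$, independently of $\lambda$, such that $jw_aP(\mathcal E_x)>aw_j$.

By the proof of Lemma \ref{l:dpe}, some stationary policy that admits only at bounded backlogs is discount optimal along a sequence $\beta\uparrow1$. Run it on an upper queue started at $x+aj$. Because of the positive drift, this queue almost surely refuses infinitely many files of size $a$.

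A lower queue, started at $x$, admits every file that the upper queue admits. It also admits a refused file of size $a$ whenever its backlog is smaller by at least $a$. So it is never the longer queue. Until it has made $j$ such extra admissions, on the event $\mathcal E_x$, it admits every file of size $a$ and wastes no service, and the gap between the queues is a positive multiple of $a$. Hence it makes $j$ extra admissions almost surely on $\mathcal E_x$, each of which saves the tax $\lambda w_a$. Letting $\beta\uparrow1$, we get $V(x+aj)-V(x)\ge\lambda jw_aP(\mathcal E_x)$. Therefore:
\[
\sum_{l=0}^{a-1}\Delta(x+lj,j)=\lambda aw_j-V(x+aj)+V(x)<0 .
\]
So for every $\lambda>0$, one of these $a$ fixed states is passive, which contradicts indexability.

\textbf{Part (b):} Let all files have size $a$, and let $b_a=0$. Choose $p_a<1/(4a)$ so close to $1/(4a)$ that $w_j<4jp_aw_a$. The mBS is stable, so admitting every file has a finite average cost $c'$. Writing the dependence on $\lambda$ as a subscript, we have $\gamma_\lambda\ge\lambda p_aw_a-c'$ and $\gamma_0=0$. For large $x$, \eqref{dpe2} reads:
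\[
\sum_{l=1}^LP(D\ge l)\,\delta(x-l+1)=x+\gamma .
\]
Subtract this equation at the tax level $0$ from the one at $\lambda$, and sum over $j$ consecutive values of $x$. Since $\sum_lP(D\ge l)=1/4$, there is a $y$ for which $V(y+j)-V(y)$ increases by at least $4j\gamma_\lambda$. Thus, for large $\lambda$:
\[
\Delta_\lambda(y,j)-\Delta_0(y,j)\le\lambda w_j-4j(\lambda p_aw_a-c')<0.
\]
Since $p_j=0$, $V$ does not depend on $b_j$. Choose $b_j$ so that $\Delta_0(y,j)>0>\Delta_\lambda(y,j)$, and apply Lemma \ref{l:pert}.
\end{IEEEproof}

\begin{theorem}\label{th:class}
Fix $L\ge1$ and a tax schedule $w$. The following are equivalent:
\begin{enumerate}
\item[(i)] With $b=0$, the size-aware problem is Whittle indexable for all $(M,p,r,C)$.
\item[(ii)] The size-aware problem is monotone for all offsets and all $(M,p,r,C)$ with $Lr>m$.
\item[(iii)] $L=1$ and $w_j=jw_1$ for all $j$.
\end{enumerate}
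\end{theorem}
\begin{IEEEproof}
After rescaling $\lambda$, Theorem \ref{th:index} shows that (iii) implies (i) and (ii). If $w_j/j$ is not constant, then (i) and (ii) fail by Lemma \ref{l:nonlin}. If it is constant and $L\ge2$, they fail by Theorem \ref{th:fail}(a).
\end{IEEEproof}

\section{Whittle Index Computation}\label{s:comp}
In the rest of the paper, $L=1$, $w_j=j$ and $b=0$. Let $a$ be the smallest file size with $p_a>0$. Then $z_0=(a+1)/2$, and $\Gamma$ does not depend on $C$. Since $\Gamma\ge0$:
\begin{equation}\label{Hlow}
H_j(z)\ge\frac jr\Big(z-\frac{j+1}2\Big),
\end{equation}
with equality for $z\le z_0$. It follows that:
\begin{equation}\label{ebound}
e_a=\frac{a+1}2,\qquad \frac{a+1}2<e_j\le\frac{j+1}2\quad(j>a).
\end{equation}
For example, if $p_1>0$, then $e_1=1$ and $e_2=1+(1-p_1)/(2-p_1)$.

The maximum in \eqref{Gam} is attained by the set $I=\{j:B_j(z)>-\Gamma(z)\}$. It can therefore be found by sorting the $B_j(z)$, and one step of the recursion takes $O(M\log M)$ operations. Each $e_j$ is found by bisection on the interval in \eqref{ebound}. One pass of the recursion over the points $e_j+\mathbb Z$ then gives all of $W(0,j),\ldots,W(N,j)$ in $O((N+M)M\log M)$ operations. No linear system has to be solved, and no interpolation between states is needed.

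\section{Comparison With Other Policies}\label{s:compare}
We now return to the network. Fix a file size distribution with $m<1$, and fix mBSs $2,\ldots,K$, all of them stable. We let mBS $1$ become cheap and critically loaded:
\begin{equation}\label{limit}
C_1\to0,\qquad r_1\to m,
\end{equation}
at arbitrary relative speeds, with $r_1$ on either side of $m$. Symbols without an index, such as $C$, $r$, $F$ and $\rho(\lambda)$, refer to mBS $1$.

Let $J_W$ be the cost \eqref{obj} of the policy based on the index \eqref{index}, with ties broken arbitrarily. Let $J^*$ and $J_B$ be the infima of the cost over size-aware and size-blind policies, respectively. Define:
\[
c=\min_{i\ge2}\frac{C_i}{r_i},\qquad\lambda^*=\frac{c(a+1)}2,\qquad m_2=\frac{E[A(A+1)]}2,\qquad\kappa=\frac{2m_2}{(a+1)m}.
\]

\begin{lemma}\label{l:low}
$J^*\ge\rho(\lambda^*)$ and $J_B\ge\rho(\kappa\lambda^*)$.
\end{lemma}
\begin{IEEEproof}
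Consider a policy with finite cost and an mBS $i\ge2$. Let $q(x)=r_i^{-1}\sum_{l=1}^x\min(l,M)$. In one slot, service decreases $q(X_n^i)$ by at most $X_n^i$ in expectation. Admitting a file of size $j$ increases it by at least $j(j+1)/(2r_i)$. Hence:
\[
\sum_{n<N}E[X_n^i]\ge\frac1{2r_i}\sum_{n<N}E\big[\mu_n^iA_{n+1}(A_{n+1}+1)\big]-E[q(X_N^i)].
\]
The last term is $o(N)$. Indeed, $q$ grows linearly and $X^i_{N+l}\ge X^i_N-l$. So if $E[X_N^i]\ge\epsilon N$ for some $\epsilon>0$ and infinitely many $N$, the average cost would be infinite.

Since $A(A+1)\ge(a+1)A$, the packets not sent to mBS $1$ cost at least $\lambda^*$ each on average. So $J$ is at least the average cost that mBS $1$ incurs under the same decisions with the tax $\lambda^*$. This is at least $\rho(\lambda^*)$, because the service variables of the other mBSs act only as independent randomization.

For a size-blind policy, $\mu_n^i$ is independent of $A_{n+1}$. So $E[\mu_n^iA_{n+1}(A_{n+1}+1)]=(2m_2/m)E[\mu_n^iA_{n+1}]$. The same argument then applies with the tax $cm_2/m=\kappa\lambda^*$.
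\end{IEEEproof}

We need some estimates on $F$. By Lemma \ref{l:sol}:
\begin{equation}\label{rho}
\rho(\lambda)=\lambda m-C\Gamma(s)=(m-r)\lambda+Cs .
\end{equation}
For $z\ge M$, all the $H_j(z)$ are non-negative by \eqref{Hlow}, so \eqref{fix} is linear. Let $\alpha_0=r(1-p_0)$ and $\alpha_k=P(A>k)+(1-r)p_k$ for $1\le k\le M$. Then \eqref{fix} reads $r\Gamma(z)=mz-m_2+\sum_{k=0}^M\alpha_k\Gamma(z-k)$. Since $\sum_{k=0}^M\alpha_k=m$, we get:
\begin{equation}\label{lin}
\sum_{k=1}^M\alpha_k\big(\Gamma(z)-\Gamma(z-k)\big)=R(z)-m_2,\qquad R(z):=mz+(m-r)\Gamma(z).
\end{equation}
Let $g(z)=\Gamma(z)-\Gamma(z-1)$, which is non-negative and non-decreasing. For $r$ near $m$, the sum $\sum_{k\ge1}\alpha_k$ lies between a constant $c_0>0$ and $1$. So \eqref{lin} gives:
\begin{equation}\label{gb}
c_0g(z)\le R(z)-m_2\le Mg(z),\qquad z\ge M.
\end{equation}

\begin{lemma}\label{l:asym}
Fix $\lambda>0$, and let $\nu=4\rho(\lambda)/(c_0\lambda)$. In the limit \eqref{limit}, $\rho(\lambda)\to0$ and $\rho(\lambda)/C\to\infty$. Also, eventually:
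\begin{equation}\label{growth}
F(z)\le F(s)e^{\nu(z-s+1)},\qquad\forall z\ge s.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $F(s)=r\lambda/C\to\infty$, while $F(z)$ stays bounded for each fixed $z$. So $s\to\infty$.

We claim that $\Gamma(s)/s\to\infty$. Suppose that this ratio is bounded along a sequence. Since $\Gamma$ is convex and $\Gamma(0)=0$, the ratio $\Gamma(z)/z$ has the same bound on $(0,s]$. As $r\to m$, we eventually have $R(z)\ge mz/2$ there. By \eqref{gb}, $g(z)\ge(mz/2-m_2)/M$ on $[M,s]$. Summing over $z=s,s-1,\ldots$ shows that $\Gamma(s)$ is at least of order $s^2$, which is a contradiction.

It follows that $Cs=r\lambda s/F(s)\to0$, so $\rho(\lambda)\to0$ by \eqref{rho}. Also:
\[
\frac rC\rho(\lambda)=R(s)\ge c_0g(s)\ge c_0\frac{\Gamma(s)}s\to\infty .
\]

For $z\ge s$, let $\lambda'=CF(z)/r\ge\lambda$. By \eqref{rho}, $R(z)/F(z)=\rho(\lambda')/\lambda'$. This is at most $\rho(\lambda)/\lambda$, because raising the tax from $\lambda$ to $\lambda'$ multiplies the cost of any policy by at most $\lambda'/\lambda$. Eventually $g(z)\ge g(s)\ge1$, and then:
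\[
F(z)-F(z-1)=1+g(z)\le\frac2{c_0}R(z)\le\frac\nu2F(z).
\]
Once $\nu\le1$, this gives $F(z)\le e^\nu F(z-1)$. Iterating, we obtain \eqref{growth}.
\end{IEEEproof}

\begin{theorem}\label{th:opt}
Let $L=1$ and $m<1$, and let mBSs $2,\ldots,K$ be fixed and stable.
\begin{enumerate}
\item[(a)] In the limit \eqref{limit}, $J_W/J^*\to1$.
\item[(b)] Let $\epsilon>0$. Arbitrarily close to $(0,m)$, there are values of $(C_1,r_1)$ with $r_1>m$ and $J_B\ge(\sqrt\kappa-\epsilon)J_W$. There are also such values with $r_1<m$ and $J_B\ge(\kappa-\epsilon)J_W$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textbf{Part (a):} Let $s$, $\rho$, $\nu$, $V$ and $\Delta$ correspond to the tax $\lambda^*$, and let:
\[
Z_n=\sum_{i=1}^KX_n^i-s+M+1 .
\]
For $i\ge2$, we have $W_i(y,j)\ge(C_i/r_i)(y+e_j^i)\ge\lambda^*$ by \eqref{ebound}. Equality holds throughout exactly when $y=0$, $j=a$ and $C_i/r_i=c$. Only finitely many of these indices lie below any given level. So there is a fixed $\eta>0$ such that each of them either equals $\lambda^*$ or is at least $e^\eta\lambda^*$.

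\emph{Cost at mBS $1$.} Write $\Delta_n=\Delta(Y_n^1,A_{n+1})$, with $\Delta(y,0)=0$. The DPE gives:
\[
E\big[CX_n^1+\lambda^*A_{n+1}(1-\mu_n^1)\big]=\rho+E\big[V(X_n^1)-V(X_{n+1}^1)\big]+E\big[\Delta_n^+-\mu_n^1\Delta_n\big].
\]
If $\Delta_n>0$, the index of mBS $1$ is below $\lambda^*$, so $\mu_n^1=1$. Hence, by \eqref{shift} and \eqref{Hlow}:
\[
\Delta_n^+-\mu_n^1\Delta_n\le(-\Delta_n)^+\le\frac{CM}rZ_n^+ .
\]

\emph{Cost at the other mBSs.} For $i\ge2$, service decreases the function $C_ix(x+1)/(2r_i)$ by exactly $C_ix$ in expectation. Admitting a file of size $j$ at backlog $y$ increases it by:
\[
\chi=\frac{C_i}{r_i}\,j\Big(y+\frac{j+1}2\Big).
\]
So the expected holding cost of these mBSs up to any time is at most the expected sum of $\chi$ over the files that they have admitted.

If $W_i(y,j)=\lambda^*$, then $\chi=\lambda^*j$. Otherwise, since the file was sent to mBS $i$, \eqref{growth} and $e_j\le M$ give:
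\[
e^\eta\lambda^*\le W_i(y,j)\le W_1(Y_n^1,j)\le\lambda^*e^{\nu Z_n}.
\]
In that case, $Z_n\ge\eta/\nu$ and $\chi\le M^2(C_i/r_i)(y+1)\le M^2\lambda^*e^{\nu Z_n}$. Adding the two costs and using $V\ge0$, we get:
\begin{equation}\label{up}
J_W\le\rho+\sup_nE\Big[\frac{CM}rZ_n^++M^2\lambda^*e^{\nu Z_n}\ind\{Z_n\ge\eta/\nu\}\Big].
\end{equation}

\emph{Tail of $Z_n$.} Let $\epsilon_0=\min_{i\ge2}(r_i-m)/2$ and $\xi_n=Z_n+\epsilon_0\ind\{X_n^2=\cdots=X_n^K=0\}$. If some mBS $i\ge2$ is non-empty, the conditional drift of $\xi_n$ is at most $m-r_i+\epsilon_0\le-\epsilon_0$. If all of them are empty and $\xi_n\ge M+3$, then $Y_n^1\ge s$ and so $W_1(Y_n^1,a)>\lambda^*$. A file of size $a$ is then sent to some mBS $i\ge2$. So the drift is at most $m-r-\epsilon_0p_a$, which is eventually at most $-\epsilon_0p_a/2$.

The increments of $\xi_n$ are bounded by $M+K+1$ in absolute value. As in \cite{hajek}, a second order expansion of the exponential gives constants $\zeta>0$ and $c_1<\infty$, independent of $(C,r)$, such that:
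\[
E[e^{\zeta\xi_{n+1}}]\le(1-\zeta\epsilon_0p_a/4)E[e^{\zeta\xi_n}]+c_1 .
\]
Since $\xi_0\le M+2$, the quantity $\sup_nE[e^{\zeta Z_n}]$ stays bounded in the limit \eqref{limit}.

So the first term inside the expectation in \eqref{up} contributes $O(C)$. Once $\nu\le\zeta/2$, the second contributes $O(e^{-\zeta\eta/(2\nu)})=o(\nu)$. By Lemma \ref{l:asym}, both are $o(\rho)$. Together with Lemma \ref{l:low}, this gives:
\begin{equation}\label{sand}
\rho(\lambda^*)\le J^*\le J_W\le(1+o(1))\rho(\lambda^*).
\end{equation}

\textbf{Part (b):} By \eqref{sand} and Lemma \ref{l:low}, it suffices to study the ratio $\rho(\kappa\lambda^*)/\rho(\lambda^*)$.

First, let $r=m$ and $\bar\alpha=\sum_kk\alpha_k$. Since $g$ is non-decreasing, \eqref{lin} gives $\bar\alpha g(z-M+1)\le mz-m_2\le\bar\alpha g(z)$. Hence $F(z)\sim mz^2/(2\bar\alpha)$ as $z\to\infty$. By \eqref{rho}, $\rho(\lambda)=Cs\sim\sqrt{2\bar\alpha\lambda C}$ as $C\to0$, so the ratio tends to $\sqrt\kappa$. For each $C$, the ratio is continuous in $r$ by Lemma \ref{l:dpe}, so we can take $r$ slightly above $m$.

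Next, fix $r$ slightly below $m$. Then $R(z)\ge mz$, so $F$ grows at least quadratically by \eqref{gb}. Hence $Cs\to0$ and $\rho(\lambda)\to(m-r)\lambda$ as $C\to0$. The ratio tends to $\kappa$.
\end{IEEEproof}

\begin{remark}
For file sizes uniform on $\{1,\ldots,M\}$, we have $\kappa=(M+2)/3$. For $M=100$, the two factors in Theorem \ref{th:opt}(b) are $\sqrt{34}\approx5.8$, with every mBS stable, and $34$.
\end{remark}

\section{Conclusions And Future Work}\label{s:con}
We studied user association when the size of the arriving file is observed. A Whittle index exists for all parameter values exactly when there is one mini-slot per slot and the tax is charged per packet. In that case, we obtained the index explicitly. We also proved that the resulting policy is asymptotically optimal in the regime \eqref{limit}, where it can be far better than every size-blind policy.

Our results leave one natural restricted case open. With the per-user tax, no offsets and a stable mBS, indexability can fail for every $L\ge5$, but we have not determined whether it can fail for $L\le4$. Another direction is to design size-aware policies with performance guarantees for $L\ge2$ that do not rely on indexability.

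\end{document}
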